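# Exact Local Metrics Can at Best Halve the Action Dimension in Minimax Off-Policy Evaluation with Saddle-Shaped Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a local kernel metric can help off-policy evaluation of a deterministic policy with $D$-dimensional continuous actions. The KMIS metric of Lee et al. cancels the leading bias when the reward Hessian is indefinite, but its guarantee has the same exponent as an isotropic kernel.

We assume bounded rewards, a known behavior density bounded above and below, and interior target actions. The mean reward has $\beta\ge2$ bounded derivatives in the action. Its Hessian has $d_+\ge1$ positive and $d_-=D-d_+\ge1$ negative eigenvalues, both at the target action and almost everywhere. We give the evaluator exact side information. For the least favorable information of each type, the minimax mean squared error has order $N^{-2\beta/(2\beta+j)}$, where:

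- $j=D$ given the Hessian at the target actions;
- $j=D-1$ given an arbitrary bias-cancelling metric at all actions;
- $j=\max(d_+,d_-)\ge D/2$ given the Hessian up to scale at all actions.

The last lower bound also holds given the KMIS metric at all actions. On finite state spaces, that metric alone attains it up to a factor $e^{O(\sqrt{\log N})}$. For $\beta=2$, unnormalized importance sampling with symmetric probability kernels cannot improve on $j=D$, even when the kernels are chosen in advance with full knowledge of the reward.

## 1 Introduction

A dosing or pricing rule usually has to be assessed from logged data before anyone uses it. This task is off-policy evaluation (OPE). When the rule is deterministic and actions are continuous, the log almost surely contains no action that the rule would take. Importance sampling (IS) must therefore borrow from other actions through a kernel [1]. With $N$ samples and $D$ action dimensions, the resulting mean squared error (MSE) has order $N^{-4/(4+D)}$.

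Lee et al. [2] proposed KMIS, which shapes the kernel with a metric computed from the reward Hessian. The method is strongest at a saddle, where positive and negative curvature cancel. There, with the exact Hessian, their Theorem 2 gains a factor of order $1/D$ in MSE and leaves the exponent unchanged.

This leaves three questions. Can exact knowledge of the metric improve the exponent? Infinitely many metrics cancel the leading bias, so does their particular formula matter? Is a Mahalanobis kernel the right way to use the metric?

We answer these questions for the saddle-shaped rewards of Section 3.1. In the table, effective dimension $j$ means a worst-case minimax MSE of order $N^{-2\beta/(2\beta+j)}$.

| Information given to the evaluator | Effective dimension | Scope of the upper bound |
|---|---|---|
| Hessian at the target actions | $D$ | any state space |
| Some bias-cancelling metric at all actions | $D-1$ | any state space |
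| KMIS metric at all actions | $\max(d_+,d_-)$ | finite state space, up to $e^{O(\sqrt{\log N})}$ |
| Hessian up to scale at all actions | $\max(d_+,d_-)$ | any state space |

The lower bounds hold for all estimators and all state spaces. The first row is classical and serves as a baseline.

A perfect KMIS metric thus removes at most $\min(d_+,d_-)\le D/2$ dimensions, and on finite state spaces it removes that many. Other minimizers of the same objective may remove only one. The gain also requires a different kernel shape: for $\beta=2$, we construct a saddle-shaped reward on which every prespecified symmetric probability kernel has the isotropic exponent.

## 2 Related Work

Kallus and Zhou [1] analyzed kernel-based IS, and Su et al. [3] studied its bandwidth selection. KMIS [2] adapts a metric of Noh et al. [4] and was later extended to reinforcement learning [5]. Bias cancellation at saddles goes back at least to Terrell and Scott [6]. They obtain the order $N^{-8/(8+D)}$ for a fixed density with four derivatives. These analyses of metrics expand the error of a particular estimator and do not bound all estimators that have the same information. When $d_+=d_-$ and the Hessian is known up to scale, our Theorem 3 attains the Terrell–Scott exponent uniformly, with two derivatives.

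Minimax rates without side information are known for pointwise regression [7] and for continuous treatments [8]. Lower effective dimensions are known for index models [9, 10] and their manifold versions [11], where the regression function is constant in some directions. Our rewards have nonsingular Hessians almost everywhere, and the reduction comes from the signs of the eigenvalues. We know of no earlier result giving the last three rows of the table.

Several of our tools have established sources:

- Maximum principles under a bound on the number of negative Hessian eigenvalues belong to the theory of $q$-plurisubharmonic functions and its real analogue [12, 13].
- Constructing linear estimators by convex duality is standard [14].
- Theorem 4 uses the comparison sets of Yatracos [15] and the grid-shifting idea of Hochbaum and Maass [16].
- Our main hard instance extends $e^{y-x^2}$, a classical example associated with Bernstein's theorem on surfaces of nonpositive curvature.

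## 3 Preliminaries

### 3.1 Problem Setting

States are drawn from a distribution $p$ on a standard Borel space $\mathcal S$. Actions lie in $Q=[-1,1]^D$, with $D\ge2$. The behavior density is known and satisfies $b\le\pi_b(a|s)\le1/b$ for some $b>0$. The target policy is a Borel map $\pi:\mathcal S\to[-\frac12,\frac12]^D$.

We observe $N$ independent triples $(s_i,a_i,r_i)$ with $r_i\in[-1,1]$. The mean reward is $r(s,a)$, and the goal is to estimate $\rho^\pi=\mathbb E_s\,r(s,\pi(s))$.

Fix an integer $\beta\ge2$. Let $\mathcal B$ be the set of $f\in C^\beta(Q)$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by one. Fix $d_+,d_-\ge1$ with $d_++d_-=D$, and put
$$k=\max(d_+,d_-),\qquad m=\min(d_+,d_-).$$
A symmetric matrix has *inertia* $(d_+,d_-)$ if it has $d_+$ positive and $d_-$ negative eigenvalues.

The class $\mathcal R$ of saddle-shaped reward models is defined by two conditions, required at every state:

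1. $r(s,\cdot)\in\mathcal B$.
2. $H(s,a)=\nabla_a^2r(s,a)$ has inertia $(d_+,d_-)$ at $a=\pi(s)$ and at almost every $a$.

Here $\nabla^2$ denotes the Hessian. Positive constants $c,C$ depend only on $D,\beta,b$ and may change between occurrences.

### 3.2 Kernel-Based IS and the KMIS Metric

A kernel-based IS estimator has the form
$$\hat\rho^K=\frac1N\sum_{i=1}^N\frac{K_{s_i}(a_i)}{\pi_b(a_i|s_i)}\,r_i. \tag{1}$$
In [2], $K_s$ is Gaussian with mean $\pi(s)$ and covariance $h^2A(s)^{-1}$, where $\det A(s)=1$. Its leading bias at $s$ is $\frac{h^2}2\operatorname{tr}(A^{-1}H)$. We call a positive definite $A$ with determinant one *bias-cancelling* for $H$ if this trace vanishes.

Write $H=H_+-H_-$ for the decomposition into positive and negative parts. The KMIS metric is
$$A^*(H)=\alpha\,(d_+H_++d_-H_-), \tag{2}$$
where $\alpha>0$ makes the determinant one. It is bias-cancelling, and $A^*(tH)=A^*(H)$ for $t>0$.

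### 3.3 Side Information and Minimax Risk

The evaluator receives a Borel matrix field $I$ of one of four types:

- **tar:** the Hessians $H(s,\pi(s))$.
- **can:** some field $A(s,a)$ that is bias-cancelling for $H(s,a)$.
- **kmis:** the field $A^*(H(s,a))$.
- **dir:** the field $G(s,a)=H(s,a)/\|H(s,a)\|$.

In the last three types, the relation holds for every $s$ and almost every $a$. Let $\mathcal R(I)\subset\mathcal R$ be the models consistent with $I$. Define
$$R_N^{\rm type}=\sup_I\ \inf_{\hat\rho}\ \sup_{\mathcal R(I)}\mathbb E(\hat\rho-\rho^\pi)^2,\qquad \psi_N(j)=N^{-2\beta/(2\beta+j)}.$$
The first supremum runs over fields of the given type with $\mathcal R(I)\ne\emptyset$. The estimator may depend on $I$.

The field $G$ determines the KMIS metric, which is bias-cancelling. Hence
$$R_N^{\rm dir}\le R_N^{\rm kmis}\le R_N^{\rm can}. \tag{3}$$

## 4 Limits of Local Metrics for Off-Policy Evaluation

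### 4.1 Lower Bounds

We first bound what any estimator can obtain from each type of information.

**Theorem 1.** *In the setting of Section 3, for every $N\ge1$,*
$$R_N^{\rm tar}\ge c\,\psi_N(D),\qquad R_N^{\rm can}\ge c\,\psi_N(D-1),\qquad R_N^{\rm kmis}\ge R_N^{\rm dir}\ge c\,\psi_N(k).$$

The last bound uses a reward that concentrates near an $m$-dimensional plane while having inertia $(d_+,d_-)$ everywhere. (See Appendix B.1.) The two hypotheses differ by a factor of two. The bound therefore covers any side information that is unchanged when the reward is multiplied by a positive constant. One example is the set of metrics minimizing the exact squared bias at each bandwidth.

The hard fields depend on $N$. If $p$ is nonatomic, a single field gives the last bound for all $N\ge2$, up to a factor $\log^4N$.

The hard metrics are also ill-conditioned, which the constraint $\det A=1$ permits. This is necessary on a finite state space. For a bias-cancelling field with bounded condition number, the local maximum principle [17, Theorem 9.20] gives $|u(\pi(s))|\le C'\|u\|_{L^2(Q)}$ for all $C^2$ solutions of $\operatorname{tr}(A^{-1}\nabla^2u)=0$. Here $C'$ depends on $D$ and the condition number. The Riesz representer of evaluation at $\pi(s)$ is then an unbiased kernel with MSE $O(1/N)$.

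The next result is a stronger obstruction for the kernels used in [1, 2].

**Theorem 2.** *Let $\beta=2$. For every $N$ there is a model in $\mathcal R$ with the following property. For every measurable family of probability densities $K_s$ on $\mathbb R^D$ with $K_s(\pi(s)+u)=K_s(\pi(s)-u)$, the estimator (1) satisfies*
$$\mathbb E(\hat\rho^K-\rho^\pi)^2\ge c\,N^{-4/(4+D)}.$$

A symmetric kernel sees only the even part of the reward. We construct a reward whose odd part makes it a saddle while its even part decreases quadratically. (See Appendix B.2.)

The kernels may depend on the true model. The theorem therefore covers joint oracle optimization of state-dependent metrics and bandwidths. By conditioning, it also covers kernels learned from an independent sample. It makes no claim about self-normalization or about kernels fitted to the evaluation sample.

### 4.2 Estimators That Attain the Bounds

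Suppose that the Hessian of a function never has more than $j$ negative eigenvalues. Then its maximum over a cube is attained on a $j$-dimensional face. Convex duality turns this fact into a kernel whose variance is that of a $j$-dimensional problem.

**Theorem 3.** *In the setting of Section 3,*
$$R_N^{\rm tar}\le C\psi_N(D),\qquad R_N^{\rm can}\le C\psi_N(D-1),\qquad R_N^{\rm dir}\le C\psi_N(k).$$
*Each bound is attained by an estimator of the form (1). For $\beta=2$, the kernels can be taken to be probability densities.*

The proof needs no continuity of the supplied field and no bound on its condition number. (See Appendix B.3.) For $\beta=2$, Theorem 2 shows that the probability kernels attaining the last two bounds cannot always be symmetric.

The KMIS metric does not reveal which eigenvalues of the Hessian are positive, so the rewards consistent with it need not form a convex set. However, (2) has a property that general bias-cancelling metrics lack.

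**Proposition 1.** *If $H$ and $H'$ have inertia $(d_+,d_-)$ and $A^*(H)=A^*(H')$, then $H-H'$ has at most $k$ positive and at most $k$ negative eigenvalues.*

The reason is that $A^*(H)^{-1}H$ has only two distinct eigenvalues. (See Appendix B.4.) The maximum principle therefore applies to the difference of any two candidate rewards, and this suffices for a nonlinear estimator.

**Theorem 4.** *In the setting of Section 3, if $\mathcal S$ is finite, then*
$$R_N^{\rm kmis}\le C\,|\mathcal S|\,e^{C\sqrt{\log N}}\,\psi_N(k).$$

The estimator works in rounds. If the current estimate is inaccurate only on a small set, some shifted family of $k$-dimensional faces meets that set in few grid points. The remaining candidates then have a small cover, and fresh data shrink the inaccurate set again. (See Appendix B.5.)

If $m=1$, which always holds for $D\le3$, then (3) and Theorems 1 and 3 give $R_N^{\rm kmis}\asymp\psi_N(k)$ on every state space. If $m\ge2$ and $\mathcal S$ is finite, the KMIS metric beats the least favorable bias-cancelling metric by a power of $N$. Both have the value zero in the objective of [2].

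### 4.3 Effect of Error in the Hessian

Lee et al. also examine estimated Hessians. For $\beta=2$, we determine the minimax cost of an error in the Hessian direction.

Let $G$ be a Borel field with inertia $(d_+,d_-)$. Consider all models with $r(s,\cdot)\in\mathcal B$ such that, for every $s$ and almost every $a$, $H(s,a)$ is within spectral distance $\delta$ of a nonnegative multiple of $G(s,a)$. The inertia of $H$ itself is now unrestricted. Define $R_N^{{\rm dir},\delta}$ as in Section 3.3, using these classes.

**Theorem 5.** *For $\beta=2$, uniformly over $0<\delta\le1$ and $N\ge1$,*
$$R_N^{{\rm dir},\delta}\asymp N^{-4/(4+k)}+\big(\delta^{m/2}/N\big)^{4/(4+D)}.$$

The proof shrinks the cubes in Theorem 3 as $\delta$ grows. (See Appendix B.6.) Any polynomially small error improves on the isotropic exponent. The exact-information rate is retained precisely when $\delta=O(N^{-2/(4+k)})$.

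## 5 Conclusion

For the saddle-shaped rewards studied here, exact knowledge of the KMIS metric cannot reduce the worst-case effective dimension below $\max(d_+,d_-)$. This dimension is attainable from the Hessian direction on any state space. On finite state spaces it is attainable, up to a subpolynomial factor, from the KMIS metric alone.

When $m\ge2$, we have removed neither that factor nor the finite-state assumption from Theorem 4. All our upper bounds treat the side information as given, have constants depending on $D$, and carry no guarantee of efficient computation.

## Appendix A: Derivation Details

Negating the reward exchanges $d_+$ and $d_-$ and preserves all risks. We therefore assume from now on that $d_+=m$ and $d_-=k$.

### A.1 Two-Point Bound

Given $f:[-2,2]^D\to[-\frac12,\frac12]$, the *model generated by $f$* has rewards in $\{-1,1\}$ with mean $r(s,a)=f(a-\pi(s))$. Its policy value is $f(0)$.

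**Lemma 1.** *If $\int(f_1-f_0)^2\le C/N$, then every estimator has MSE at least $c\,(f_1(0)-f_0(0))^2$ in one of the two generated models.*

*Proof.* Two laws on $\{-1,1\}$ with means $t_1,t_0$ have Kullback–Leibler divergence at most $(t_1-t_0)^2/(1-t_0^2)$. The divergence between the two sample laws is thus at most
$$\frac{4N}{3b}\int(f_1-f_0)^2\le C'.$$
Every test then has error probability at least $e^{-C'}/4$ under one hypothesis [18, Theorem 2.2]. Apply this to the test that selects the policy value nearer to the estimate. ∎

### A.2 Sampling on the Faces of a Grid

Fix $1\le j\le D$. Let $h,l$ be integer powers of two with $\beta h\le l\le\frac14$, and put $Z=h\mathbb Z^D\cap[0,l)^D$.

For $z\in Z$, the *$z$-tiles* are the cubes $z+l\nu+[0,l]^D$ with $\nu\in\mathbb Z^D$. Let $X_z$ be the set of points of $h\mathbb Z^D$ on their $j$-dimensional faces. A lattice point $x$ belongs to $X_z$ exactly when at least $D-j$ coordinates of $x-z$ lie in $l\mathbb Z$. A union bound gives
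$$\frac{\#\{z\in Z:x\in X_z\}}{|Z|}\le\binom Dj\Big(\frac hl\Big)^{D-j}. \tag{4}$$

Let $C_1\ge1$ be a sufficiently large constant. A finitely supported vector $w$ on $h\mathbb Z^D$ is *admissible* if $\|w\|_1\le C_1$. For $\beta=2$, we also require it to be a probability vector. Write $\langle w,u\rangle=\sum_xw_xu(x)$.

**Lemma 2.** *Let $u\in2\mathcal B$ and $\delta\ge0$. Suppose that $\nabla^2u$ has at most $j$ eigenvalues below $-\delta$ almost everywhere. For every $z$-tile $B\subset Q$, there is an admissible $w$ supported on $X_z\cap B$ such that*
$$\max_Bu\le\langle w,u\rangle+C_1(h^\beta+\delta l^2).$$

*Proof.* By continuity, the eigenvalue condition holds everywhere. Let $a_B$ be the center of $B$, and let $\varepsilon>0$.

A maximizer over $B$ of $u(a)+\frac12(\delta+\varepsilon)|a-a_B|^2$ lies in the relative interior of some face, possibly $B$ itself or a vertex. At that point, $\nabla^2u\preceq-(\delta+\varepsilon)I$ on the directions of the face. By the Courant–Fischer theorem, the face has dimension at most $j$. Letting $\varepsilon\to0$ gives a point $a^*$ on a $j$-dimensional face with
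$$\max_Bu\le u(a^*)+D\delta l^2/8.$$

Within this face, choose a cube containing $a^*$ with $\beta$ consecutive lattice points on each side. Let $w$ be the tensor Lagrange interpolation weights at $a^*$. Their $\ell^1$ norm is bounded in terms of $D$ and $\beta$, and they reproduce polynomials of degree below $\beta$. Taylor's theorem gives $|u(a^*)-\langle w,u\rangle|\le Ch^\beta$. For $\beta=2$, the weights are multilinear and form a probability vector. ∎

To pass from lattice values to kernels, fix a bounded function $\kappa$ supported on $[-\frac12,\frac12)^D$. We take it to have integral one and vanishing moments of orders $1,\dots,\beta-1$. For $\beta=2$, we use the uniform density.

Put $\kappa_h=h^{-D}\kappa(\cdot/h)$. Its lattice translates have disjoint supports. For $f\in\mathcal B$ and $x\in[-\frac34,\frac34]^D$, Taylor's theorem gives
$$\Big|\int\kappa_h(a-x)f(a)\,da-f(x)\Big|\le C_2h^\beta, \tag{5}$$
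where we may take $C_2\ge C_1$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

For the relevant dimension $j$, put $h=N^{-1/(2\beta+j)}$. We construct $f_0,f_1$ that generate models in $\mathcal R$ with common side information and satisfy
$$|f_1(0)-f_0(0)|\ge ch^\beta,\qquad \int_{[-2,2]^D}(f_1-f_0)^2\le Ch^{2\beta+j}. \tag{6}$$
Lemma 1 then gives the bound $ch^{2\beta}=c\psi_N(j)$.

**Type dir, with $j=k$.** Write $a=(x,y)\in\mathbb R^k\times\mathbb R^m$, and set
$$\phi=h^\beta e^g,\qquad g(x,y)=y_1+\frac12\sum_{i=2}^my_i^2-\frac{|x|^2}{2h^2}.$$
For $v=(\xi,\zeta)\in\mathbb R^k\times\mathbb R^m$,
$$v^\top\nabla^2\phi\,v=\phi\cdot\Big[(\nabla g\cdot v)^2+\sum_{i=2}^m\zeta_i^2-\frac{|\xi|^2}{h^2}\Big].$$
Since $\partial g/\partial y_1=1$, the $D$ linear forms $\nabla g\cdot v,\zeta_2,\dots,\zeta_m,\xi_1,\dots,\xi_k$ are independent. By Sylvester's law, $\nabla^2\phi$ has inertia $(m,k)$ everywhere.

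On $[-2,2]^D$, the derivatives of $\phi$ through order $\beta$ are bounded uniformly in $h\le1$. Also $\phi(0)=h^\beta$ and $\int\phi^2\le Ch^{2\beta+k}$. For small $c$, the pair $f_0=c\phi$, $f_1=2c\phi$ therefore generates models in $\mathcal R$ and satisfies (6). The two normalized Hessians agree everywhere. The bound for type kmis follows from (3).

**Type can, with $j=D-1$.** If $m=1$, use the preceding pair. If $m\ge2$, write $a=(x,y)\in\mathbb R^{D-1}\times\mathbb R$, and set
$$q=x_1y+\sum_{i=2}^{D-1}\sigma_ix_i^2,\qquad \phi=h^\beta\exp\Big(y-\frac{|x|^2}{2h^2}\Big).$$
Here $m-1$ of the signs $\sigma_i$ equal $+1$, and $k-1$ equal $-1$. Both signs occur, and $\nabla^2q$ has inertia $(m,k)$.

Take $f_0=cq$ and $f_1=c(q+c'\phi)$. The Hessian of $\phi$ is uniformly bounded, so small $c,c'$ give models in $\mathcal R$ satisfying (6). It remains to find a common bias-cancelling field.

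Fix $a$, and let $L_a$ be the span of $\nabla^2q$ and $\nabla^2\phi(a)$. We claim that
$$t\nabla^2q+t'\nabla^2\phi(a)\succeq0\quad\Longrightarrow\quad t=t'=0.$$
The $yy$ entry of this matrix is $t'\phi$, so $t'\ge0$. If $t'=0$, then $t=0$ because $\nabla^2q$ is indefinite.

Suppose that $t'>0$. Choose $i\ge2$ with $t\sigma_i\le0$. The form $t\nabla^2q$ is nonpositive on the coordinate plane of $x_1$ and $x_i$. This plane contains a nonzero vector orthogonal to $x$. The $x$-block of $\nabla^2\phi$ is $\phi\cdot(xx^\top/h^4-I/h^2)$, which is negative on that vector. This contradicts semidefiniteness and proves the claim.

It follows that $L_a^\perp$, taken in the trace inner product, contains a positive definite matrix. Otherwise, separating $L_a^\perp$ from the open positive definite cone would give a nonzero positive semidefinite element of $L_a$.

The claim also shows that the two Hessians are linearly independent. Hence the projection $\Pi_a$ onto $L_a^\perp$ is continuous in $a$. Enumerate the rational symmetric matrices, and take the first $T$ with $\Pi_aT\succ0$. Rescaling $(\Pi_aT)^{-1}$ to determinant one gives a Borel field that is bias-cancelling for both $f_0$ and $f_1$. At state $s$, translate this field by $\pi(s)$.

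**Type tar, with $j=D$.** Let $q$ be a quadratic form with inertia $(m,k)$. Let $\omega$ be smooth, compactly supported, and equal to one near zero. For small $c,c'$, the pair
$$f_0=cq,\qquad f_1=c\big(q+c'h^\beta\omega(\cdot/h)\big)$$
generates models in $\mathcal R$, satisfies (6), and has equal Hessians at zero. ∎

For the single-field statement after Theorem 1, partition $\mathcal S$ into sets of probability proportional to $i^{-2}$, $i\ge1$. On the $i$-th set, use the first construction with $h=2^{-i}$. Given $N$, double the reward only on the set with $2^{-i}\le N^{-1/(2\beta+k)}<2^{1-i}$. The field is unchanged, the divergence is bounded, and the policy values differ by at least $ci^{-2}2^{-i\beta}$. The argument of Lemma 1 gives $c\psi_N(k)/\log^4N$.

### B.2 Proof of Theorem 2

**A planar saddle.** In polar coordinates $(\varrho,\vartheta)$, let
$$F=\chi(\varrho)g(\vartheta),\qquad \chi(\varrho)=\frac{\varrho^3}{1+\varrho},\qquad g(\vartheta)=\cos3\vartheta-\frac15.$$
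With $t=1/(1+\varrho)$, put
$$\gamma=\frac{\varrho\chi'}{\chi}=2+t\in[2,3],\qquad \tau=\frac{\varrho^2\chi''}{\chi}=2+2t+2t^2\in[2,6].$$
In the orthonormal polar frame,
$$\nabla^2F=\frac{\chi}{\varrho^2}\begin{pmatrix}\tau g&(\gamma-1)g'\\(\gamma-1)g'&\gamma g+g''\end{pmatrix}.$$
This is bounded and tends to zero at the origin, so $F\in C^2(\mathbb R^2)$.

Write $v=\cos3\vartheta$. The determinant of the matrix in parentheses is
$$\tau\Big[(\gamma-9)v^2+\frac{9-2\gamma}5v+\frac\gamma{25}\Big]-9(\gamma-1)^2(1-v^2).$$
It is at most $-12v^2+6(1+\frac3{25})-9(1-v^2)<0$. Thus $\nabla^2F$ has inertia $(1,1)$ away from the origin. Moreover,
$$F(z)+F(-z)=-\tfrac25\chi(|z|).$$

**The reward.** Fix a unit vector $e\in\mathbb R^2$. For $u=(z_1,\dots,z_m,w)\in(\mathbb R^2)^m\times\mathbb R^{k-m}$, put
$$\Phi(u)=\sum_{i=1}^mF(e+z_i)-|w|^2.$$
Its Hessian is bounded and has inertia $(m,k)$ unless some $z_i=-e$. Since $|F(e+z)-F(z)|\le C(1+|z|)$ and $\chi(\varrho)\ge\varrho^2-\varrho$,
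$$\Phi(u)+\Phi(-u)-2\Phi(0)\le C-|u|^2/5. \tag{7}$$

For $h\le1$, let $f(u)=\frac14+c_0h^2\Phi(u/h)$. Choose $c_0$, independently of $h$, so that the second term and its first two derivatives are bounded by $\frac18$ on $[-2,2]^D$. Then $f$ is positive there and generates a model in $\mathcal R$.

**The risk.** Define
$$\Delta(u)=\tfrac12\big(f(u)+f(-u)\big)\mathbf 1\{u\in[-2,2]^D\}-f(0).$$
By (7), there are constants $M,R$ such that, for $h\le\frac13$, we have $\Delta\le Mh^2$ everywhere and $\Delta(u)\le-h^2$ when $|u|\ge Rh$. Take $h=h_0N^{-1/(4+D)}$, with $h_0=\min\{\frac13,\frac1{2R}\}$. Put
$$\mu=\mathbb E_s\int_{|u|<Rh}K_s(\pi(s)+u)\,du.$$

We have $Q-\pi(s)\subset[-2,2]^D$, and $f$ is positive on the larger cube. Together with the symmetry of $K_s$, this gives
$$\mathbb E\hat\rho^K-\rho^\pi\le\mathbb E_s\int K_s(\pi(s)+u)\Delta(u)\,du\le h^2\big((M+1)\mu-1\big).$$
If $\mu\le1/(2M+2)$, the squared bias is at least $h^4/4$.

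Otherwise, note that the ball of radius $Rh$ around $\pi(s)$ lies in $Q$, and that the conditional reward variance is at least $\frac34$. By Cauchy–Schwarz,
$$\operatorname{Var}\hat\rho^K\ge\frac{3b}{4N}\,\mathbb E_s\int_{|u|<Rh}K_s(\pi(s)+u)^2\,du\ge\frac{c\mu^2}{Nh^D}.$$
Both cases give MSE at least $cN^{-4/(4+D)}$. ∎

### B.3 Proof of Theorem 3

For each state, define a set $\mathcal C_s\subset\mathcal B$ and an integer $j$:

- For tar, let $\mathcal C_s=\mathcal B$ and $j=D$.
- For can, require $\operatorname{tr}(A(s,a)^{-1}\nabla^2f(a))=0$ almost everywhere, and let $j=D-1$.
- For dir, require $\nabla^2f(a)\in\mathbb R\,G(s,a)$ almost everywhere, and let $j=k$.

In each case, $\mathcal C_s$ is convex, is closed under negation, and contains $r(s,\cdot)$. Its elements have at most $j$ negative Hessian eigenvalues almost everywhere. In the second case, this holds because a negative definite Hessian would make the trace negative.

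**Weights.** Set $l=\frac14$. For $z\in Z$, choose a $z$-tile $B_z$ containing $\pi(s)$. It lies in $[-\frac34,\frac34]^D$. Let $W_z$ be the set of admissible vectors supported on $X_z\cap B_z$. Lemma 2 with $\delta=0$ gives
$$\sup_{f\in\mathcal C_s}\ \min_{w\in W_z}\big[f(\pi(s))-\langle w,f\rangle\big]\le C_1h^\beta.$$

The expression is continuous and affine in each argument. Both sets are convex, and $W_z$ is compact. The minimax theorem therefore gives one $w_z\in W_z$ that satisfies the inequality for all $f\in\mathcal C_s$. Applying it to $-f$ bounds the absolute value as well.

Let $\bar w$ be the average of $w_z$ over $z\in Z$. It is admissible, and (4) gives
$$\|\bar w\|_\infty\le C(h/l)^{D-j},\qquad \sup_{f\in\mathcal C_s}|f(\pi(s))-\langle\bar w,f\rangle|\le C_1h^\beta. \tag{8}$$

**Measurability.** The set $\{(s,f):f\in\mathcal C_s\}$ is Borel in $\mathcal S\times C^\beta(Q)$, since each almost-everywhere constraint says that the integral of a nonnegative Borel function vanishes. For fixed $\bar w$, the supremum in (8) is therefore universally measurable in $s$, by the measurable projection theorem. It is also continuous in $\bar w$.

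Fix a dense sequence among the admissible vectors that are supported in $[-\frac34,\frac34]^D$ and satisfy the first bound in (8). Let $w(s)$ be the first term satisfying the second bound with $2C_1$ in place of $C_1$. This choice is universally measurable.

**Risk.** Define
$$K_s(a)=\sum_xw_x(s)\,\kappa_h(a-x).$$
For $\beta=2$, this is a probability density. By (5) and (8), the bias of (1) is at most $Ch^\beta$. Since the translates of $\kappa_h$ have disjoint supports,
$$\int K_s^2\le Ch^{-D}\|w(s)\|_1\|w(s)\|_\infty\le Ch^{-j}l^{j-D}. \tag{9}$$
The variance is at most $(Nb)^{-1}\mathbb E_s\int K_s^2\le C/(Nh^j)$. Choosing a power of two $h\asymp N^{-1/(2\beta+j)}$ with $\beta h\le\frac14$ completes the proof. ∎

### B.4 Proof of Proposition 1

Let $A$ be the common metric. By (2),
$$A^{-1/2}HA^{-1/2}=t\Big(\frac P{d_+}-\frac{I-P}{d_-}\Big),$$
where $t=1/\alpha>0$ and $P$ is the orthogonal projector onto the positive eigenspace of $H$. The same identity holds for $H'$, with some $t'>0$ and $P'$.

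The conclusion is symmetric in $H$ and $H'$, so assume $t\ge t'$. All eigenvalues of $A^{-1/2}H'A^{-1/2}$ lie in $[-t'/d_-,\,t'/d_+]$. Put $E=A^{-1/2}(H-H')A^{-1/2}$. For unit vectors $v$,
$$v^\top Ev\ge\frac{t-t'}{d_+}\ge0\quad\text{if }v\in\operatorname{range}P,\qquad v^\top Ev\le-\frac{t-t'}{d_-}\le0\quad\text{if }v\in\ker P.$$
These subspaces have dimensions $d_+$ and $d_-$. Hence $E$ has at most $d_-$ negative and at most $d_+$ positive eigenvalues. By Sylvester's law, so does $H-H'$. ∎

### B.5 Proof of Theorem 4

First suppose that there is one state. We may assume that $N$ exceeds a constant, because an estimate in $[-1,1]$ has MSE at most four.

Let $\mathcal F\subset\mathcal B$ be the set of mean rewards consistent with the given metric, and let $f\in\mathcal F$ be the true one. We use the grids of Appendix A.2 with $j=k$.

**Parameters.** Put $J=\lceil\sqrt{\log N}\rceil$. Choose powers of two $l,h$ with
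$$\frac1{8(J+1)}<l\le\frac1{4(J+1)},\qquad 1\le\frac h{e^JN^{-1/(2\beta+k)}}<2.$$
Let $\eta=C_2h^\beta$. For large $N$, we have $\beta h\le l$ and $\eta\le1$. For $0\le i\le J+1$, define
$$Q_i=[-\tfrac34+il,\ \tfrac34-il]^D,\qquad V_i=Q_i\cap h\mathbb Z^D.$$
The target action lies in $Q_{J+1}$, and every tile meeting $Q_{i+1}$ lies in $Q_i$.

By Proposition 1, Lemma 2 applies to both $g-g'$ and $g'-g$ whenever $g,g'\in\mathcal F$. Thus, for every $z\in Z$ and $i\le J$,
$$\max_{Q_{i+1}}|g-g'|\le C_1\max_{X_z\cap V_i}|g-g'|+\eta. \tag{10}$$

For a finite lattice set $S$, write $\operatorname{vol}S=h^D|S|$. Put $n=\binom Dk l^{k-D}h^{-k}$. Summing (4) over $S$ gives
$$\min_{z\in Z}|X_z\cap S|\le n\operatorname{vol}S. \tag{11}$$
Finally, set
$$\theta=(2^{D+1}n)^{-1/J},\qquad v_i=2^D\theta^i,\qquad t_i=(13C_1)^i\eta.$$
Then $nv_i\ge nv_J=\frac12$ for $i\le J$.

Split the data into $J$ batches of size $N'=\lfloor N/J\rfloor$, discarding the remainder. We construct $\hat f_0,\dots,\hat f_J\in\mathcal F$ so that, with high probability,
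$$\operatorname{vol}\{x\in V_i:|\hat f_i(x)-f(x)|>t_i\}\le v_i. \tag{12}$$
Any fixed $\hat f_0\in\mathcal F$ works for $i=0$, since $\operatorname{vol}V_0\le2^D$. Suppose that (12) holds at some $i<J$.

**Step 1: a small cover.** For $g\in\mathcal F$, let
$$E_g=\{x\in V_i:|g(x)-\hat f_i(x)|>t_i\}.$$
Consider all $g$ with $\operatorname{vol}E_g\le v_i$. They include $f$. For each such $g$, use (11) to choose $z$ with $|X_z\cap E_g|\le nv_i$. Give $g$ the code consisting of $z$ and the set of pairs
$$\big(x,\lfloor g(x)/\eta\rfloor\big),\qquad x\in X_z\cap E_g.$$

Let $L=C_3\log N$, with $C_3\ge2$ large enough. The number of codes is at most
$$|Z|\big(1+|V_0|(2/\eta+2)\big)^{nv_i}\le e^{(1+nv_i)L}\le e^{3nv_iL}.$$

Two functions with the same code differ by at most $\eta\le t_i$ at the recorded points. At the other points of $X_z\cap V_i$, both are within $t_i$ of $\hat f_i$. Put $\tau=C_1t_i\ge\eta$. By (10), the two functions differ by at most $3\tau$ on $Q_{i+1}$.

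Let $\mathcal N$ contain one representative of each code. It depends only on earlier batches, and it contains some $g^*$ with $|g^*-f|\le3\tau$ on $Q_{i+1}$.

**Step 2: selection.** From the next batch, compute
$$Y_x=\frac1{N'}\sum_{\nu\in\text{batch}}\frac{\kappa_h(a_\nu-x)}{\pi_b(a_\nu)}\,r_\nu.$$
For $g,g'\in\mathcal N$, let
$$S(g,g')=\{x\in V_{i+1}:g(x)-g'(x)>10\tau\}.$$
Call this set *large* if its volume exceeds $v_{i+1}/2$. Let $\hat f_{i+1}$ be the first $g\in\mathcal N$ such that
$$\Big|\frac1{|S|}\sum_{x\in S}\big(Y_x-g(x)\big)\Big|\le5\tau\quad\text{for every large }S. \tag{13}$$
If there is none, keep $\hat f_i$. With all arbitrary choices fixed in advance, each round has finitely many outcomes, so the procedure is measurable.

The average of $Y_x$ over $S$ is a mean of $N'$ independent variables. The translates of $\kappa_h$ have disjoint supports, so each variable has absolute value and variance at most $C/\operatorname{vol}S$. By Bernstein's inequality, this average deviates from its expectation by more than $\eta$ with probability at most
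$$2\exp(-c_1N'\eta^2\operatorname{vol}S).$$

For large $N$, we have $2^{D+1}n\le N$, and hence $\theta\ge e^{-J}$. Also $n\le CJ^Dh^{-k}$ and $Nh^{2\beta+k}\ge e^{5J}$. Since $L\le C_3J^2$, it follows for large $N$ that
$$c_1N'\eta^2\theta\ge16nL.$$
There are at most $e^{6nv_iL}$ large sets. Conditionally on earlier batches, the probability that any of them has deviation above $\eta$ is therefore at most
$$2e^{6nv_iL-8nv_iL}\le2e^{-L}\le2N^{-2}.$$

Outside this event, (5) bounds the left side of (13) at $g^*$ by $\eta+\eta+3\tau\le5\tau$. Thus both $g^*$ and $\hat f_{i+1}$ satisfy (13). Their averages differ by at most $10\tau$ on every large set, so neither $S(\hat f_{i+1},g^*)$ nor $S(g^*,\hat f_{i+1})$ is large.

At every point of $V_{i+1}$ outside these two sets, $|\hat f_{i+1}-f|\le13\tau=t_{i+1}$. This proves (12) at $i+1$.

**Step 3: the target action.** With probability at least $1-2JN^{-2}$, (12) holds at $i=J$. Since $nv_J<1$, (11) gives a set $X_z$ that avoids the exceptional set. By (10),
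$$\max_{Q_{J+1}}|\hat f_J-f|\le C_1t_J+\eta\le e^{CJ}N^{-\beta/(2\beta+k)}.$$
The error is always at most two. The MSE at the target action is therefore at most
$$\varepsilon(N):=Ce^{C\sqrt{\log N}}\psi_N(k).$$

**Several states.** Let $N_s$ be the number of observations at state $s$. Apply the procedure at each state with $N_s>0$, obtaining $\hat f_s$, and return
$$\hat\rho=\sum_s\frac{N_s}N\,\hat f_s(\pi(s)).$$
The average $\frac1N\sum_ir(s_i,\pi(s_i))$ has mean $\rho^\pi$ and variance at most $1/N$. Conditioning on the observed states and applying Jensen's inequality gives
$$\mathbb E(\hat\rho-\rho^\pi)^2\le\frac2N+2\,\mathbb E\sum_{s:N_s>0}\frac{N_s}N\,\varepsilon(N_s)\le\frac2N+2|\mathcal S|\,\varepsilon(N).$$
The last step uses that $N\varepsilon(N)$ is increasing. ∎

### B.6 Proof of Theorem 5

Put
$$h_*=\max\big\{N^{-1/(4+k)},\ (\delta^{m/2}/N)^{1/(4+D)}\big\}.$$
We show that the risk has order $h_*^4$.

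**Upper bound.** Repeat Appendix B.3 with $j=k$ and
$$\mathcal C_s=\{f\in\mathcal B:\operatorname{dist}(\nabla^2f(a),\mathbb R\,G(s,a))\le\delta\text{ almost everywhere}\}.$$
This set is convex, is closed under negation, and contains $r(s,\cdot)$. By Weyl's inequality, its elements have at most $k$ Hessian eigenvalues below $-\delta$.

Choose a power of two $h\asymp h_*$ with $h\le\frac18$. Let $l$ be the largest power of two not exceeding $\min\{\frac14,2h/\sqrt\delta\}$. Then $l\ge2h$ and $\delta l^2\le4h^2$. Lemma 2 now gives (8) with $5C_1h^2$ in place of $C_1h^\beta$, so the bias is at most $Ch^2$. By (9), the variance is at most
$$\frac C{Nh^kl^m}\le\frac CN\big(h^{-k}+\delta^{m/2}h^{-D}\big)\le Ch_*^4.$$

**Lower bound.** Take $h=h_*$. On $\mathbb R^k\times\mathbb R^m$, let
$$\phi(x,y)=h^2\exp\Big(-\frac{|x|^2+\delta|y|^2}{2h^2}\Big).$$
Its derivatives through order two are uniformly bounded. By the definition of $h_*$,
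$$\int_{[-2,2]^D}\phi^2\le Ch^{4+k}\min\{1,h/\sqrt\delta\}^m\le C/N.$$
Its Hessian is
$$\nabla^2\phi=\frac\phi{h^2}\big(vv^\top-\operatorname{diag}(I_k,\delta I_m)\big),\qquad v=(x,\delta y)/h.$$
This matrix has at most one positive eigenvalue. Since $\phi\le h^2$, its $m$ largest eigenvalues are at least $-\delta$.

Using a Borel eigendecomposition, raise those $m$ eigenvalues by $2\delta$ and lower the others by $\delta$. The resulting field $G$ has inertia $(m,k)$ and satisfies $\|G-\nabla^2\phi\|\le2\delta$. For small $c\le\frac14$, the models generated by $c\phi$ and $2c\phi$ both belong to the class defined by $G(a-\pi(s))$. Their policy values differ by $ch_*^2$, so Lemma 1 completes the proof. ∎
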